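\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Universality of martingale posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A martingale posterior replaces the likelihood and prior by a coherence requirement: the predictive distributions must form a martingale. We ask how far this requirement restricts inference in large samples. For any model, and any procedure that maps data to a distribution on that model, we construct a single, exactly coherent predictive rule whose martingale posterior follows the procedure in total variation, with a short delay. This holds almost surely under every i.i.d.\ law, with no regularity assumption. A tolerance $w_n$ and a delay $\ell_n$ are attainable when $\ell_nw_n^2/\log n\to\infty$, and this order is optimal for polynomial tolerances. Martingale posteriors therefore attain the convergence rate of every estimator and reproduce asymptotically normal posteriors of any variance, while the consistency theorems of Doob and Schwartz fail for them. For consistent procedures, a similar result holds even when every update is an application of Bayes' theorem. In the other direction, if the predictive is accurate to order $n^{-1/2}$, then coherence forces any limiting shape of the posterior around a linear statistic to be normal with the sampling variance. A logarithmic loss of accuracy is enough to allow every shape.

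\medskip
\noindent Keywords: Bernstein--von Mises theorem; Coherence; Conditionally identically distributed sequence; Martingale; Predictive inference
\end{abstract}

\section{Introduction}

A principle of inference is informative to the extent that it rules something out. Exchangeability rules out a great deal. It forces a prior and Bayes' theorem, and with them consistency at almost every parameter value \citep{Doob}. \citet{FHW} proposed to keep only one of its consequences. The statistician specifies predictive distributions $P_n=P_n(\cdot\mid y_{1:n})$ satisfying
\begin{equation}\label{eq:coh}
P_n(\cdot\mid y_{1:n})=\int P_{n+1}(\cdot\mid y_{1:n},y)\,P_n(dy\mid y_{1:n}),
\end{equation}
and uses them to impute the unobserved part of the population. The law of the resulting population distribution is the \emph{martingale posterior}.

Two questions follow, and versions of both are raised in that paper. The first is how much the framework can achieve: can any good estimator or modern predictive method be brought within it, without loss of accuracy? The second is what coherence guarantees in return: is there a general theory of consistency or coverage, such as an analogue of the Kullback--Leibler property of a prior? We address both questions for the whole class of martingale posteriors, by finding which large-sample behaviours can occur in it.

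One version of this problem is trivial. If the rule is designed for a given sample size $n$, and \eqref{eq:coh} is imposed only on the imputed data, then any desired answer can be used as a prior for the imputation. We work with the strict version, which Bayesian models and the copula recursion of \citet{Hahn} both satisfy. There is one rule for all $n$, it satisfies \eqref{eq:coh} at every history, and it is not told where the real data end. Its posteriors are then conditional distributions under a single probability law.

One would expect this to be a strong restriction. Our main result is that asymptotically it is almost none. Let $Q_n(\cdot\mid y_{1:n})$ be any sequence of data-dependent distributions on a model. It might be a bootstrap distribution, a variational approximation, a point mass at an estimate, or something absurd. Then there is a coherent rule whose martingale posterior at time $n$ is eventually within $w_n$, in total variation, of a mixture of two of $Q_{n-\ell_n},\ldots,Q_n$. This holds almost surely under every sampling distribution. The delay $\ell_n$ need only exceed $w_n^{-2}\log n$ in order, and we prove a matching lower bound. The first question thus has a positive answer, and coherence alone gives no guarantee of consistency or coverage.

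We also locate the point at which coherence acquires content. With a delay of $o(n)$, our construction perturbs the predictive by only slightly more than $(\log n/n)^{1/2}$, which is negligible at nonparametric rates. If the predictive must instead be accurate to order $n^{-1/2}$, then coherence determines both the shape and the width of the posterior.

In Section \ref{sec:frame} we state the main theorem, and then discuss related work. Section \ref{sec:steer} gives the construction. Section \ref{sec:block} gives explicit versions that use only Bayesian updates. In Section \ref{sec:ill} we illustrate the consequences. Section \ref{sec:limits} contains the two converse results, and Section \ref{sec:disc} concludes. All proofs are in Appendix \ref{app}.

\section{A framework for comparing posteriors}\label{sec:frame}

\subsection{Coherent rules and their posteriors}

Let $\mathcal Y$ be a Polish space, and let $\mathcal P$ be its Borel probability measures with the weak topology. For a measure $\Lambda$ on $\mathcal P$ we write $\bar\Lambda=\int F\,\Lambda(dF)$ for its mean. The total variation distance is $\|\Lambda-\Lambda'\|=\sup_B|\Lambda(B)-\Lambda'(B)|$.

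A \emph{rule} is a sequence of Markov kernels $P_n$ from $\mathcal Y^n$ to $\mathcal Y$, for $n\ge0$. It is \emph{coherent} if \eqref{eq:coh} holds for every $n$ and every $y_{1:n}$. Starting from any history and drawing $Y_{i+1}\sim P_i$ for $i\ge n$ defines the \emph{imputation law} $\PP(\cdot\mid y_{1:n})$, with expectation $\EE$. Under this law a coherent rule generates a conditionally identically distributed sequence. Hence $P_N$ converges weakly almost surely to a random $P_\infty\in\mathcal P$, which is also the limit of the empirical distributions \citep[Theorem 2.2 and Lemma 2.4]{BPR}.

\begin{definition}[\citealp{FHW}]
The martingale posterior $\Pi_n=\Pi_n(\cdot\mid y_{1:n})$ is the law of $P_\infty$ under $\PP(\cdot\mid y_{1:n})$. We call $\Pi_0$ the implied prior.
\end{definition}

Here the subscript counts observed data. By construction,
\begin{equation}\label{eq:postmart}
\bar\Pi_n=P_n,\qquad \Pi_n=\int\Pi_{n+1}(\cdot\mid y_{1:n},y)\,P_n(dy\mid y_{1:n}).
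\end{equation}
For the predictives of a Bayesian model, $\Pi_n$ is the usual posterior, by Doob's theorem. The real data will be i.i.d.\ from some $F_0\in\mathcal P$. We write $F_0^\infty$ for their law, which should be kept distinct from $\PP$.

\subsection{The universality theorem}

A \emph{model} is a Borel set $\M\subseteq\mathcal P$ with at least two elements. A \emph{procedure} is any sequence of Markov kernels $Q_n=Q_n(\cdot\mid y_{1:n})$ from $\mathcal Y^n$ to $\M$. No relation between different $n$ is required.

\begin{condition}\label{cond}
The tolerances $w_n>0$ decrease to $0$, with $\inf_n w_{2n}/w_n>0$. The delays satisfy $\ell_n\le n$ and $\ell_nw_n^2/\log n\to\infty$.
\end{condition}

\begin{theorem}\label{th:main}
Let $Q$ be any procedure and $\Pi^*$ any prior on a model $\M$. Let $\epsilon>0$, and assume Condition \ref{cond}. There exist a coherent rule and non-random integers $m(n),m'(n)\in[n-\ell_n,n]$ with the following properties.
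\begin{enumerate}[\upshape(a)]
\item $\Pi_n(\M)=1$ at every history, and $\Pi_0\ge(1-\epsilon)\Pi^*$.
\item For every $F_0\in\mathcal P$, $F_0^\infty$-almost surely for all large $n$,
\begin{equation}\label{eq:track}
\min_{0\le s\le1}\bigl\|\Pi_n-sQ_{m(n)}-(1-s)Q_{m'(n)}\bigr\|\le w_n .
\end{equation}
\item Let $A$ be any Borel set, fixed in advance, to which two members of $\M$ give different probabilities. For each $\eta>0$, the probability that \eqref{eq:track} fails for some $n\ge N$ tends to $0$ as $N\to\infty$, uniformly over all $F_0$ with $\eta\le F_0(A)\le1-\eta$.
\end{enumerate}
\end{theorem}

The model may be the Bernoulli family or the set of all densities, and it need not contain $F_0$. The procedure need not be consistent or even convergent. Since $P_n=\bar\Pi_n$, the predictive is also within $w_n$ of the corresponding mixture of $\bar Q_{m(n)}$ and $\bar Q_{m'(n)}$.

\subsection{Related work}

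Frequentist guarantees for martingale posteriors have been obtained for specific constructions, or under conditions on the predictive rule. \citet{Hahn} and \citet{FHW} study consistency of copula predictives. \citet{FongYiu} prove a Bernstein--von Mises theorem for score-based parametric rules. \citet{Frazier} show that concentration and calibration depend on the chosen predictive, and \citet{Bagged} obtain calibration by bagging. Closest in message to our negative results are the examples of \citet{Dreassi}. They show that asymptotic exchangeability is a weak property, and that two rules with merging predictives can generate very different sequences. Theorem \ref{th:main} gives a general statement of this kind for the posterior under real data.

Pretrained predictors have been found to violate \eqref{eq:coh} \citep{Falck,Nagler}, and \citet{Reason} develop measures of such violations. One response is to weaken the martingale condition \citep{Battiston,FortiniNg}. Another is to start from the predictor's output at the observed sample size and impute with a coherent update \citep{Nagler}. We keep exact coherence along the observed data as well.

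There are precedents in economics. \citet{Shmaya} and \citet{Molavi} show that very general sequences of beliefs can be rationalized as Bayesian when the agent's subjective model of the signals is free. That freedom is absent here. The forecast must be the mean of the posterior, the posterior must be the law of the limiting frequencies, and one rule must work under every $F_0$. In spirit, our result resembles the theorems of \citet{Foster} and \citet{Sandroni}, by which a forecaster can pass natural tests without knowledge of the data source.

We borrow three ideas. A wrong forecast can be exploited by fair bets \citep{Shafer}. Prior weight can be held back for experts that become useful later \citep{Herbster}. New hypotheses can be split off from a catch-all hypothesis \citep{Wenmackers}.

\section{Steering a martingale posterior}\label{sec:steer}

\subsection{The mechanism}

Suppose the posterior is $sT+(1-s)O$, where $T$ is the distribution we wish to report and $O$ is everything else. Let $p$ be the current forecast of an event $A$. Changing $s$ by a multiple of $1_A(Y)-p$ preserves the martingale property, whatever $T$ and $O$ are. On real data, however, $1_A(Y)-p$ has mean $F_0(A)-p$. A rule that keeps this one forecast wrong by about $w$ can raise the log-odds of $T$ by about $w^2$ per observation. A polynomially small weight then takes over after about $w^{-2}\log n$ observations.

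There are four obstacles.
\begin{enumerate}[(i)]
\item A martingale cannot create mass, so $T$ must be present before the data that define it have been seen.
\item The forecast $p$ moves with $s$ and may have to cross $F_0(A)$, where the bet has no advantage.
\item The rule must recover from lost bets, including from states in which its forecast is exactly right.
\item The measure that we carry must really be the law of $P_\infty$.
\end{enumerate}
The seeds, the perturbation step and the resolution step below deal with (i), (iii) and (iv) respectively. Obstacle (ii) is handled by Lemma \ref{lem:bet} in the Appendix.

\subsection{The recursion}

Choose $G_0,G_1\in\M$ and $A$ with $\Delta=G_1(A)-G_0(A)>0$. For a finite measure $\Lambda$ on $\M$, write $\langle\Lambda\rangle=\bar\Lambda(A)$. Put
\[
J_r=(1-r)\delta_{G_0}+r\delta_{G_1},\qquad g=\langle J_{1/2}\rangle,\qquad c=\Delta/4 .
\]
Let $\phi_1,\phi_2,\ldots$ be continuous functions from $\mathcal Y$ to $[0,1]$ whose integrals determine a probability measure, with each function repeated infinitely often. Write $h_k(F)=\int\phi_k\,dF$.

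Replacing $\ell_n$ by $\inf_{i\ge n}\ell_i$ preserves Condition \ref{cond}, so we take $\ell_n$ to be nondecreasing. Epoch $k$ runs from $t_k$ to $t_{k+1}$. Here $t_0=0$, $t_1$ is large, and for $k\ge1$,
\begin{gather*}
L_k=\lfloor\ell_{t_k}/6\rfloor,\qquad t_{k+1}=t_k+2L_k+1,\\
\omega_k=w_{4t_k}/3,\qquad \lambda_k=20(\log t_k/L_k)^{1/2},\qquad v_k=t_k^{-4}.
\end{gather*}
Let $k_1=1$, and let $k_{i+1}$ be the first $k$ with $\omega_k\le\omega_{k_i}/2$. Set $u_k=\omega_k/4$ if $k$ is one of the $k_i$, and $u_k=0$ otherwise. The mass held in reserve during epoch $k$, and the remaining mass, are
\[
R_k=\sum_{j>k}(u_j+v_j),\qquad \mu_k=1-R_k .
\]
We take $t_1$ so large that $R_0\le\min(\epsilon,1/4)$, and that $L_k\ge1$ and $\lambda_k,\omega_k\le1/2$ for all $k\ge1$.

Let $\hat\vartheta_k$ be the relative frequency of $A$ in $y_{1:t_k}$. The \emph{target} of epoch $k$ is
\[
T_k=(1-\omega_k)Q_{t_k}+\omega_k\delta_{G_\sigma}.
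\]
Here $\sigma\in\{0,1\}$ is chosen to put $b_k=\mu_k\langle T_k\rangle+R_kg$ as far as possible from $\hat\vartheta_k$. The two candidate values of $b_k$ differ by $\mu_k\omega_k\Delta$, so
\begin{equation}\label{eq:bias}
|b_k-\hat\vartheta_k|\ge 3\Delta\omega_k/8 .
\end{equation}
The \emph{seed} of epoch $k$ is $S_k=cT_k+(1-c)J_r$, with $r$ chosen so that $\langle S_k\rangle=g$. This is possible because the solution has $|r-1/2|\le c/\{(1-c)\Delta\}\le1/3$. Both $T_k$ and $S_k$ are functions of $y_{1:t_k}$.

We now define a measure $M_n$ on $\M$, of mass $\mu_k$ when $t_k\le n<t_{k+1}$, together with
\[
p_n=\langle M_n\rangle+R_kg,\qquad \xi_{n+1}=1_A(y_{n+1})-p_n .
\]
Throughout epoch $0$ we keep $M_n=\mu_0\Pi^*$. Epoch $k\ge1$ starts from the measure $M^-_{t_k}$ left by the previous epoch, and has four steps.

\begin{enumerate}
\item \emph{Release.} Set $M_{t_k}=M^-_{t_k}+u_kJ_{1/2}+v_kS_k$. This does not change $p_{t_k}$.

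\item \emph{Perturbation.} Set $M_{t_k+1}=M_{t_k}+\tfrac12u_k\xi_{t_k+1}(\delta_{G_1}-\delta_{G_0})$. The result dominates $cv_kT_k$. At $n=t_k+1$ we can therefore write
\[
M_n=\mu_k\{s_nT_k+(1-s_n)O_n\},
\]
with $s_n=cv_k/\mu_k$ and $O_n$ a probability measure. We keep this form for the rest of the epoch.

\item \emph{Betting.} For $L_k$ observations, hold $O_n$ fixed and set
\[
s_{n+1}=s_n+\lambda_k\sgn(\hat\vartheta_k-p_n)\,s_n(1-s_n)\,\xi_{n+1},\qquad \sgn(0)=1 .
\]

\item \emph{Resolution.} For the last $L_k$ observations, hold $s_n$ fixed and set
\[
O_{n+1}(dF)=\Bigl\{1+\Bigl(h_k(F)-\int h_k\,dO_n\Bigr)\xi_{n+1}\Bigr\}O_n(dF).
\]
\end{enumerate}

\subsection{The predictive rule}

The recursion so far does not refer to any predictive rule. To obtain one, we add the reserve, representing each future seed by its expectation under imputation:
\begin{equation}\label{eq:Lambda}
\Lambda_n=M_n+\sum_{j>k}\bigl\{u_jJ_{1/2}+v_j\,\EE(S_j\mid y_{1:n})\bigr\},\qquad P_n=\bar\Lambda_n,\qquad t_k\le n<t_{k+1}.
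\end{equation}
This is a fixed point equation, since $\EE$ depends on the rule.

\begin{proposition}\label{pr:fix}
Equation \eqref{eq:Lambda} has a unique solution $(P_n)$. It is coherent, and at every history $P_n(A)=p_n$ and $\Pi_n=\Lambda_n$.
\end{proposition}

\section{Recursive predictives with blockwise Bayesian updates}\label{sec:block}

The bets of Section \ref{sec:steer} are unrelated to the likelihood, so one might hope to exclude them by allowing only more natural updates. For consistent procedures this does not help.

\begin{definition}
A rule is \emph{blockwise Bayesian} on $0=t_0<t_1<\cdots$ if, for each $k$, there is a prior depending on $y_{1:t_k}$ whose posterior predictive given $y_{t_k+1:n}$ is $P_n$, for all $t_k\le n\le t_{k+1}$.
\end{definition}

Both endpoints are included, so the statistician may replace the current posterior by a new prior only if the forecast is unchanged. Such a rule is coherent. For densities on the real line, each of its updates is a copula update in the sense of \citet{Hahn}, with a symmetric and positive semidefinite copula density. The next two observations are always conditionally exchangeable. Of the two conditions that characterize exchangeability in \citet{FLR}, only invariance to the order of past data is dropped.

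In this section, densities and the norm $\|\cdot\|_2$ are taken with respect to a fixed probability measure $G$, and densities are chosen to be jointly measurable.

\subsection{Prediction}

Any predictor with bounded densities can be made coherent at a logarithmic cost each time it is refitted.

\begin{proposition}\label{pr:regret}
Let $0=t_0<t_1<\cdots$, and let $q^{(k)}$ be any density computed from $y_{1:t_k}$, with $q^{(k)}\le B_k$. There is a blockwise Bayesian rule with two-point priors whose densities satisfy, for every data sequence and every $k$,
\[
\sum_{n=t_k}^{t_{k+1}-1}\log\frac{q^{(k)}(y_{n+1})}{p_n(y_{n+1})}\le1+\log B_k+2\log(t_k+2).
\]
\end{proposition}

\subsection{Inference}

To control the posterior as well, we contaminate each new hypothesis slightly less than the previous one. Bayes' theorem then prefers it on real data.

\begin{theorem}\label{th:block}
Let $B\ge2$, and let $\M$ consist of the densities with values in $[1/B,B]$. Let $Q$ be a procedure on $\M$, and let $q_n$ be the density of $\bar Q_n$. Suppose that $\M_0\subseteq\M$ satisfies $\inf_{f_0\in\M_0}\|f_0-1\|_2>0$ and, for some $\gamma\in(0,1/2)$,
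\begin{equation}\label{eq:rate}
\lim_{N\to\infty}\ \sup_{f_0\in\M_0}F_0^\infty\bigl(\|q_n-f_0\|_2>n^{-\gamma}\text{ for some }n\ge N\bigr)=0 .
\end{equation}
Let $0<\beta<\gamma$ and $\delta>0$. There is a blockwise Bayesian rule, with $t_{k+1}=t_k+\lceil t_k/\log t_k\rceil$ for $k\ge1$, such that for each $f_0\in\M_0$, with probability at least $1-\delta$,
\[
\min_{0\le s\le1}\|\Pi_n-sQ_{t_k}-(1-s)Q_{t_{k-1}}\|\le2n^{-\beta}\qquad\text{for all }k\ge2\text{ and }t_k\le n<t_{k+1}.
\]
\end{theorem}

The prior is revised only $O(\log^2n)$ times in the first $n$ observations. No fixed point is needed: with probability at least $1-\delta$, every predictive is an explicit linear combination of $1,q_{t_1},\ldots,q_{t_k}$.

\section{Illustrations}\label{sec:ill}

Unless stated otherwise, we apply Theorem \ref{th:main} with the choice, for large $n$,
\begin{equation}\label{eq:sched}
\ell_n=n/\log\log n,\qquad w_n=(\log n/n)^{1/2}\log\log n .
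\end{equation}

\subsection{What martingale posteriors can achieve}

For a Borel parameter $\theta:\M\to\mathbb R^d$, let $Q_n^\theta$ and $\Pi_n^\theta$ be its laws under $Q_n$ and $\Pi_n$. A statistic is asymptotically linear if it equals $\theta_0+n^{-1}\sum_{i\le n}\varphi(Y_i)+o_P(n^{-1/2})$, where $\varphi(Y_1)$ has mean zero and finite variance.

\begin{corollary}\label{co:merge}
Let $Q$ be any procedure.
\begin{enumerate}[\upshape(a)]
\item There is a coherent rule with $\|\Pi_n-Q_n\|\to0$ almost surely, at every $F_0$ under which $\|Q_{n+1}-Q_n\|=o(\log^{-4}n)$ almost surely.
\item There is a coherent rule with $\|\Pi^\theta_n-Q^\theta_n\|\to0$ in probability, for every $\theta$ and $F_0$ such that $\|Q_n^\theta-\mathcal N(\hat\theta_n,\Sigma/n)\|\to0$ in probability with $\hat\theta_n$ asymptotically linear and $\Sigma$ positive definite.
\end{enumerate}
\end{corollary}

The matrix $\Sigma$ need have no relation to the variance of $\hat\theta_n$. Part (b) thus covers sandwich-corrected posteriors, mean-field approximations, and the loss-based posteriors of \citet{BHW} with any learning rate, whenever they have such a normal limit.

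\begin{corollary}\label{co:rate}
For any estimators $\hat F_n\in\M$ there is a coherent rule with the following property. Let $D$ be any measurable loss, and let $\varepsilon_n=n^{-a}(\log n)^b$. If $D(\hat F_n,F_0)=O_P(\varepsilon_n)$, then for every $K_n\to\infty$,
\[
\Pi_n\{F:D(F,F_0)>K_n\varepsilon_n\}\to0\quad\text{in probability.}
\]
\end{corollary}

The rule does not depend on $D$, $\varepsilon_n$ or $F_0$. Adaptation to unknown smoothness, and optimality for several losses at once, are therefore inherited from the estimator. By Theorem \ref{th:main}(c), so is uniformity over classes on which $F_0(A)$ stays away from $0$ and $1$.

\subsection{What coherence does not guarantee}

\begin{example}[The implied prior]
Take any prior $\Pi^*$ and any $F^*\in\M$, and let $Q_n=\delta_{F^*}$. Then $\Pi_n(\{F^*\})\to1$ almost surely under every $F_0$. Yet $\Pi_0\ge(1-\epsilon)\Pi^*$, so the implied prior has the Kullback--Leibler property wherever $\Pi^*$ does. The theorems of \citet{Doob} and \citet{Schwartz} therefore fail for the implied prior, even for Bernoulli data. The analogue of the Kullback--Leibler property sought by \citet{FHW} cannot be a support condition on $\Pi_0$.
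\end{example}

\begin{example}[Consistent prediction]
For binary data with sample mean $\bar y_n$, let $Q_n$ put mass $\bar y_n$ on success probability $1$, and the rest on success probability $0$. The predictive converges to the truth at rate $w_n$, while the martingale posterior concentrates on $\{0,1\}$.
\end{example}

\begin{example}[The same forecasts with different uncertainty]
Let $Q$ be any procedure on $\mathcal P$, for instance a nonparametric Bayesian posterior. For $\kappa\in[0,1]$, replace each draw $F$ by $\bar Q_n+\kappa(F-\bar Q_n)$. This leaves the mean unchanged, and shrinks credible intervals for linear functionals by the factor $\kappa$. Theorem \ref{th:main} realizes every $\kappa$ with a coherent rule, at the cost of an $o(n)$ delay and a predictive error $w_n$. This error is smaller than every rate $n^{-a}$ with $a<1/2$.
\end{example}

\begin{example}[Any limiting shape]\label{ex:shape}
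For binary data and any law $\Gamma$ on $\mathbb R$, let $Q_n$ be the law of $\bar y_n+Z/\sqrt n$. Here $Z\sim\Gamma$ is clipped to $[-\sqrt{\log n},\sqrt{\log n}]$, and the sum is clipped to $[0,1]$. At every success probability in $(0,1)$, the predictive has error $O(w_n)$ almost surely. By Donsker's theorem, the martingale posterior of $\sqrt i\,(\theta-\bar y_i)$ tends weakly to $\Gamma$ in probability, uniformly over $n\le i\le2n$.
\end{example}

\section{Limits of universality}\label{sec:limits}

\subsection{Optimality of the delay}

Say that a rule \emph{tracks} $Q$ at time $n$ if $\Pi_n$ is within $w_n$ of some mixture of the $Q_m$ with $n-\ell_n\le m\le n$. This is weaker than \eqref{eq:track}. The next result shows that the order of the delay in Condition \ref{cond} cannot be improved, including its logarithm.

\begin{theorem}\label{th:lower}
Let $\mathcal Y=\{0,1\}$, and let $Q_n$ be the point mass at success probability $(\sum_{i\le n}y_i+\alpha)/(n+1)$, where $\alpha\in(0,1)$ is irrational. Let $0<\beta<1/2$ and
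\[
w_n=n^{-\beta},\qquad \ell_n=\frac{\beta}{40}\,w_n^{-2}\log n .
\]
Under fair coin tossing, every coherent rule almost surely fails to track $Q$ at infinitely many times.
\end{theorem}

\subsection{Coherence at the parametric rate}

Let $\chi^2(P,F_0)=\int(dP/dF_0-1)^2\,dF_0$, taken to be infinite if $P\not\ll F_0$. Let $d_{\rm BL}$ be the bounded Lipschitz distance.

\begin{theorem}\label{th:rigid}
Consider any coherent rule, any $F_0$, and any Borel $\theta:\mathcal P\to\mathbb R$. Let $\hat\theta_n=\theta_0+n^{-1}\sum_{i\le n}\varphi(Y_i)$, where $\varphi(Y_1)$ has mean $0$ and variance $\sigma^2\in(0,\infty)$. Let $\Gamma_n$ be the law of $\sqrt n\{\theta(F)-\hat\theta_n\}$ when $F\sim\Pi_n$. Suppose that under $F_0^\infty$, for some fixed law $\Gamma$,
\[
\max_{n\le i\le2n}\chi^2(P_i,F_0)=O_P(n^{-1}),\qquad \max_{n\le i\le2n}d_{\rm BL}(\Gamma_i,\Gamma)=o_P(1).
\]
Then $\Gamma$ is normal with variance $\sigma^2$.
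\end{theorem}

No model, likelihood or form of update is assumed. If in addition $\theta_0=\theta(F_0)$ and $\Gamma$ has median zero, then equal-tailed credible intervals have their nominal asymptotic coverage. In Example \ref{ex:shape} the second hypothesis holds with an arbitrary $\Gamma$, and the first fails only by a factor $\log n\,(\log\log n)^2$. Up to that factor, $n^{-1}$ is the predictive risk at which coherence begins to determine uncertainty.

\section{Discussion}\label{sec:disc}

Coherence constrains a posterior on average over data drawn from its own forecasts. Frequentist behaviour concerns data drawn from $F_0$. These two laws are tied together over a doubling of the sample size when the predictive risk is of order $n^{-1}$. Once the risk is somewhat larger they can be told apart, and coherence under one says almost nothing about behaviour under the other.

This has a favourable side. Giving up the prior buys access to every estimator and every stable method of uncertainty quantification, with exact coherence retained. It also means that coherence and good prediction do not justify a nonparametric credible set. Its coverage has to be established from the specific update, as it would be for any other frequentist method.

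Some questions remain. We have not closed the logarithmic gap between Theorem \ref{th:rigid} and Example \ref{ex:shape}. The rule of Theorem \ref{th:main} is defined by a fixed point and is not intended for computation, while the explicit rules of Section \ref{sec:block} need bounded densities. Finally, all of our rules depend on the order of the data, and our results do not address what order invariance would add.

\begin{thebibliography}{99}\small
\bibitem[Battiston and Cappello(2025)]{Battiston} Battiston, M. and Cappello, L. (2025). Bayesian predictive inference beyond martingales. Preprint.
\bibitem[Berti et al.(2004)]{BPR} Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. \emph{Ann. Probab.}, 32, 2029--2052.
\bibitem[Bissiri et al.(2016)]{BHW} Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B}, 78, 1103--1130.
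\bibitem[Cram\'er(1936)]{Cramer} Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.}, 41, 405--414.
\bibitem[Doob(1949)]{Doob} Doob, J. L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS.
\bibitem[Dreassi et al.(2026)]{Dreassi} Dreassi, E., Leisen, F., Pratelli, L. and Rigo, P. (2026). Some cautionary tales about Bayesian predictive inference. arXiv:2607.19206.
\bibitem[Falck et al.(2024)]{Falck} Falck, F., Wang, Z. and Holmes, C. (2024). Is in-context learning in large language models Bayesian? A martingale perspective. In \emph{Proc. ICML}.
\bibitem[Fong et al.(2023)]{FHW} Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. \emph{J. R. Stat. Soc. B}, 85, 1357--1391. arXiv:2103.15671.
\bibitem[Fong and Yiu(2024)]{FongYiu} Fong, E. and Yiu, A. (2024). Asymptotics for parametric martingale posteriors. arXiv:2410.17692.
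\bibitem[Fortini et al.(2000)]{FLR} Fortini, S., Ladelli, L. and Regazzini, E. (2000). Exchangeability, predictive distributions and parametric models. \emph{Sankhy\=a A}, 62, 86--109.
\bibitem[Fortini et al.(2026)]{FortiniNg} Fortini, S., Ng, K., Petrone, S., Rousseau, J. and Wei, S. (2026). Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596.
\bibitem[Foster and Vohra(1998)]{Foster} Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. \emph{Biometrika}, 85, 379--390.
\bibitem[Frazier and Wang(2026)]{Frazier} Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.
\bibitem[Hahn et al.(2018)]{Hahn} Hahn, P. R., Martin, R. and Walker, S. G. (2018). On recursive Bayesian predictive distributions. \emph{J. Amer. Statist. Assoc.}, 113, 1085--1093.
\bibitem[Herbster and Warmuth(1998)]{Herbster} Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. \emph{Mach. Learn.}, 32, 151--178.
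\bibitem[Molavi(2021)]{Molavi} Molavi, P. (2021). Tests of Bayesian rationality. Preprint.
\bibitem[Nagler and R\"ugamer(2025)]{Nagler} Nagler, T. and R\"ugamer, D. (2025). Uncertainty quantification for prior-data fitted networks using martingale posteriors. Preprint.
\bibitem[Reason et al.(2026)]{Reason} Reason, J., Shirvaikar, V., van der Wilk, M. and Holmes, C. (2026). Measuring coherence in predictive models. arXiv:2611.20325.
\bibitem[Sandroni(2003)]{Sandroni} Sandroni, A. (2003). The reproducible properties of correct forecasts. \emph{Int. J. Game Theory}, 32, 151--159.
\bibitem[Schwartz(1965)]{Schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, 4, 10--26.
\bibitem[Shafer and Vovk(2001)]{Shafer} Shafer, G. and Vovk, V. (2001). \emph{Probability and Finance: It's Only a Game!} Wiley.
\bibitem[Shmaya and Yariv(2016)]{Shmaya} Shmaya, E. and Yariv, L. (2016). Experiments on decisions under uncertainty: a theoretical framework. \emph{Amer. Econ. Rev.}, 106, 1775--1801.
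\bibitem[Wang et al.(2026)]{Bagged} Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.
\bibitem[Wenmackers and Romeijn(2016)]{Wenmackers} Wenmackers, S. and Romeijn, J.-W. (2016). New theory about old evidence. \emph{Synthese}, 193, 1225--1250.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proposition \ref{pr:fix}}

We first record some properties of the constants. We have $t_{k+1}-t_k\le\ell_{t_k}/2\le t_k/2$, so $\omega_{k+1}\asymp\omega_k\asymp w_{t_k}$. Condition \ref{cond} also gives $nw_n^2\to\infty$. It follows that
\begin{equation}\label{eq:orders}
\lambda_k=o(\omega_k),\qquad \sum_{j\ge k}v_j=o(\omega_k),\qquad R_k\le\{\tfrac12+o(1)\}\omega_k,\qquad R_k\asymp\omega_k .
\end{equation}
For the lower bound on $R_k$, let $k_i\le k<k_{i+1}$. Then $4R_k\ge\omega_{k_{i+1}}\asymp\omega_{k_{i+1}-1}>\omega_{k_i}/2\ge\omega_k/2$. Since $g$ and $1-g$ are both at least $\Delta/2$, we also have
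\begin{equation}\label{eq:interior}
\min(p_n,1-p_n)\ge R_k\Delta/2\qquad\text{in epoch }k .
\end{equation}

\emph{Existence.} The set of all rules is complete under the metric $d(P,P')=\sup_{n,y_{1:n}}\|P_n-P_n'\|$. Let $\Psi(P)$ be the rule $(\bar\Lambda_n)$ obtained when the expectations in \eqref{eq:Lambda} are computed under $P$. The laws of $Y_{n+1:t_j}$ under $P$ and $P'$ differ by at most $t_j\,d(P,P')$, by changing one kernel at a time. Hence
\[
d\{\Psi(P),\Psi(P')\}\le d(P,P')\sum_{j\ge1}t_j^{-3}.
\]
The sum is less than $1$, so $\Psi$ has a unique fixed point.

\emph{Coherence.} Every seed has $\langle S_j\rangle=g$, so the fixed point has $P_n(A)=p_n$. Thus $\xi_{n+1}$ has conditional mean zero under $\PP$. In steps 2--4, the increment of $M_n$ is $\xi_{n+1}$ times a signed measure determined by $y_{1:n}$. The reserve terms in \eqref{eq:Lambda} are martingales. Step 1 only moves a term from the reserve to $M_n$, because $\EE(S_k\mid y_{1:t_k})=S_k$. So $\Lambda_n=\int\Lambda_{n+1}\,dP_n$ at every history, and taking means gives \eqref{eq:coh}.

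\emph{Identification.} Fix a history, and work under its imputation law. Let $h$ be one of the functions $h_k$. We claim that
\begin{equation}\label{eq:collapse}
\Var_{\Lambda_N}(h)\to0\quad\text{almost surely.}
\end{equation}
The increments of $\int h\,dM_n$ in steps 2--4 are martingale differences. Their partial sums are bounded, since the total mass ever released is at most $1$. Their conditional variances therefore have a finite sum almost surely. In step 4 of an epoch with $h_k=h$, the increment is
\[
\mu_k(1-s^{(k)})\Var_{O_n}(h)\,\xi_{n+1},
\]
where $s^{(k)}$ is the weight at the end of step 3. By \eqref{eq:interior}, the conditional variance of $\xi_{n+1}$ is at least $R_k\Delta/4$. Moreover $L_kR_k\to\infty$ by \eqref{eq:orders}. For future epochs $\EE s^{(k)}=cv_k/\mu_k$ is summable, so $s^{(k)}\to0$ almost surely.

It follows that, along the epochs with $h_k=h$, the minimum of $\Var_{O_n}(h)$ over step 4 tends to $0$. During that step $\|\Lambda_n-O_n\|\le R_k+s^{(k)}\to0$. Hence $\liminf_N\Var_{\Lambda_N}(h)=0$. Both $\int h\,d\Lambda_N$ and $\int h^2\,d\Lambda_N$ are bounded martingales, so the variance converges. This proves \eqref{eq:collapse}.

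Now $\int h_j\,d\Lambda_N=h_j(P_N)\to h_j(P_\infty)$. Together with \eqref{eq:collapse}, this gives $\int H\,d\Lambda_N\to H(P_\infty)$ almost surely whenever $H$ is a Lipschitz function of finitely many $h_j$. Taking expectations gives $\int H\,d\Lambda_n=\int H\,d\Pi_n$. The $h_j$ are countably many Borel functions that separate the points of the Polish space $\mathcal P$, so they generate its Borel $\sigma$-field. Therefore $\Lambda_n=\Pi_n$. \qed

\subsection{Theorem \ref{th:main}}

The following lemma shows that the bets succeed even when the forecast has to pass through the truth.

\begin{lemma}\label{lem:bet}
Let $X_1,X_2,\ldots$ be i.i.d.\ Bernoulli$(\vartheta)$, where $0<\eta\le\vartheta\le1-\eta$, and put $K=3000/\eta$. Let $a,b,\hat\vartheta\in[0,1]$ and $\lambda>0$ satisfy
\[
|a-\vartheta|\ge K\lambda,\qquad|b-\vartheta|\ge K\lambda,\qquad|\hat\vartheta-\vartheta|\le\lambda .
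\]
Starting from $s_0\in(0,1)$, let $p_i=(1-s_i)a+s_ib$ and
\[
s_{i+1}=s_i+\lambda\sgn(\hat\vartheta-p_i)s_i(1-s_i)(X_{i+1}-p_i).
\]
Then $x_i=\log\{s_i/(1-s_i)\}$ satisfies $x_L\ge x_0+\lambda^2L/4$ with probability at least $1-e^{-\lambda^2L/128}$.
\end{lemma}

\begin{proof}
Note that $\lambda\le1/K$. Put $z=\lambda\sgn(\hat\vartheta-p_i)(X_{i+1}-p_i)$. The increment of $x_i$ is
\[
D=\log\{1+(1-s_i)z\}-\log(1-s_iz).
\]
Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, we have
\begin{equation}\label{eq:logit}
|D-z|\le z^2,\qquad |z|/2\le|D|\le2\lambda .
\end{equation}
Also $\sgn(\hat\vartheta-p_i)(\vartheta-p_i)\ge|\vartheta-p_i|-2\lambda$. Writing $E_i$ for expectation given the past, we obtain
\begin{equation}\label{eq:moments}
E_iD\ge\lambda|\vartheta-p_i|-3\lambda^2,\qquad E_iD^2\ge\lambda^2\vartheta(1-\vartheta)/4\ge\eta\lambda^2/8 .
\end{equation}

We find a convex $\psi$ with $1\le\psi'\le2$ such that $E_i\psi(x_{i+1})-\psi(x_i)\ge\lambda^2$ always. When $|p_i-\vartheta|\ge4\lambda$, this holds for every such $\psi$, by convexity and \eqref{eq:moments}. If $a$ and $b$ lie on the same side of $\vartheta$, that is the only case, and we take $\psi(x)=x$.

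Otherwise let $x_*=\log(|\vartheta-a|/|b-\vartheta|)$. Let $\psi'$ rise linearly from $1$ to $2$ across $I=[x_*-12/K,x_*+12/K]$, and be constant on either side. Suppose $|p_i-\vartheta|<4\lambda$. Since $e^{x_i}=|p_i-a|/|b-p_i|$,
\[
|x_i-x_*|\le\log\frac{1+4/K}{1-4/K}\le\frac{10}K .
\]
By \eqref{eq:logit}, both $x_i$ and $x_{i+1}$ then lie in $I$, where $\psi''=K/24$. So
\[
E_i\psi(x_{i+1})-\psi(x_i)=\psi'(x_i)E_iD+\frac K{48}E_iD^2\ge-6\lambda^2+\frac{K\eta}{384}\lambda^2\ge\lambda^2 .
\]

The increments of $\psi(x_i)$ lie in $[-4\lambda,4\lambda]$. By the Azuma--Hoeffding inequality, $\psi(x_L)-\psi(x_0)\ge\lambda^2L/2$ with probability at least $1-e^{-\lambda^2L/128}$. The result follows because $1\le\psi'\le2$.
\end{proof}

We use the rule of Proposition \ref{pr:fix}. Part (a) of the theorem is immediate from \eqref{eq:Lambda}. Put $\vartheta=F_0(A)$. During step 3 of epoch $k$ we have $p_n=(1-s_n)a_k+s_nb_k$, where
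\[
a_k=\mu_k\langle O_{t_k+1}\rangle+R_kg,\qquad|a_k-p_{t_k+1}|\le v_k .
\]
Call epoch $k$
\begin{itemize}
\item \emph{accurate} if $|\hat\vartheta_k-\vartheta|\le\lambda_k$;
\item \emph{ready} if $|a_k-\vartheta|\ge\Delta\omega_k/32$;
\item \emph{successful} if $1-s^{(k)}\le v_k$.
\end{itemize}
The first two properties are determined by $Y_{1:t_k+1}$. Suppose first that $\eta\le\vartheta\le1-\eta$. The next four statements hold for all $k$ beyond a threshold that depends on $F_0$ only through $\eta$.

\begin{enumerate}[(i)]
\item \emph{An epoch is inaccurate with probability at most $2t_k^{-3}$.} This is Hoeffding's inequality, as $t_k\lambda_k^2\ge400\log t_k$. In an accurate epoch, \eqref{eq:bias} and \eqref{eq:orders} give $|b_k-\vartheta|\ge\Delta\omega_k/4$.

\item \emph{An accurate and ready epoch is unsuccessful with conditional probability at most $t_k^{-3}$.} Lemma \ref{lem:bet} applies because $\lambda_k=o(\omega_k)$. Outside an event of probability $t_k^{-400/128}$, the log-odds rise by at least $100\log t_k$ from a value of at least $\log(cv_k)$. Then $1-s^{(k)}\le t_k^{-96}/c\le v_k$.

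\item \emph{If epoch $k$ is accurate and successful, then epoch $k+1$ is ready.} Whatever step 4 does, $|p_{t_{k+1}}-b_k|\le v_k$. The next perturbation moves the forecast by at most $\Delta\omega_{k+1}/8$. Hence
\[
|a_{k+1}-\vartheta|\ge\Delta\omega_k/4-\Delta\omega_{k+1}/8-2v_k\ge\Delta\omega_{k+1}/32 .
\]

\item \emph{If $u_k>0$, then epoch $k$ is ready with probability at least $\eta$, given any $Y_{1:t_k}$.} The two possible values of $p_{t_k+1}$ differ by $\Delta\omega_k/8$, and each has probability at least $\eta$. One of them is at least $\Delta\omega_k/16$ from $\vartheta$, and $v_k\le\Delta\omega_k/32$.
\end{enumerate}

Fix a large $k_*$ and an integer $r$. By (iv), one of the first $r$ epochs $k\ge k_*$ with $u_k>0$ is ready, except with probability $(1-\eta)^r$. By (i)--(iii), that epoch and all later ones are successful, except with a further probability $3\sum_{k\ge k_*}t_k^{-3}$. Both terms can be made arbitrarily small. So the probability of an unsuccessful epoch after time $N$ tends to $0$, uniformly over these $F_0$. In particular, almost surely all late epochs are successful.

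Now suppose $\vartheta\in\{0,1\}$. Then $1_A(Y_n)=\hat\vartheta_k=\vartheta$ almost surely. By \eqref{eq:interior} and \eqref{eq:orders}, $|p_n-\vartheta|\ge4\lambda_k$ in late epochs. By \eqref{eq:logit}, each bet raises the log-odds by at least $2\lambda_k^2$. Again all late epochs are successful.

Finally, suppose that epochs $k-1$ and $k$ are successful, and let $t_k\le n<t_{k+1}$. Both $M_{t_k}$ and $O_{t_k+1}$ dominate $M^-_{t_k}\ge\mu_{k-1}(1-v_{k-1})T_{k-1}$. During step 4, $M_n\ge\mu_k(1-v_k)T_k$. So in every step there is an $s\in[0,1]$ with
\[
\Pi_n\ge\mu_{k-1}^2(1-v_{k-1})(1-\omega_{k-1})\,\{sQ_{t_k}+(1-s)Q_{t_{k-1}}\}.
\]
For large $k$, the distance from $\Pi_n$ to this mixture is therefore at most
\[
2R_{k-1}+v_{k-1}+\omega_{k-1}\le3\omega_{k-1}=w_{4t_{k-1}}\le w_n,
\]
using \eqref{eq:orders} and $n\le4t_{k-1}$. Also $n-t_{k-1}\le\ell_{t_k}\le\ell_n$. Taking $m(n)=t_k$ and $m'(n)=t_{k-1}$ for $k\ge2$, and $m(n)=m'(n)=n$ for $n<t_2$, proves (b) and (c). \qed

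\subsection{Proposition \ref{pr:regret}}

Put $\rho_k=1/(t_k+1)$ and $p_0\equiv1$. Suppose inductively that $p_{t_k}\ge\rho_k$. Define
\[
h=\rho_{k+1}+(1-\rho_{k+1})q^{(k)},\qquad s=\frac{\rho_k-\rho_{k+1}}{B_k},\qquad o=\frac{p_{t_k}-sh}{1-s}.
\]
Here $0<s<1$, as $B_k\ge1$. We have $p_{t_k}-sh\ge\rho_k-s\rho_{k+1}-sB_k=(1-s)\rho_{k+1}$. So $h$ and $o$ are densities bounded below by $\rho_{k+1}$.

In block $k$ use the prior $s\delta_h+(1-s)\delta_o$. Its mean is $p_{t_k}$, and all its predictives are at least $\rho_{k+1}$, which continues the induction. The joint predictive density of the block is at least
\[
s\prod h(y_{n+1})\ge s(1-\rho_{k+1})^{t_{k+1}-t_k}\prod q^{(k)}(y_{n+1}).
\]
The bound follows from $(1-\rho_{k+1})^{t_{k+1}}\ge e^{-1}$ and $\rho_k-\rho_{k+1}\ge(t_k+2)^{-2}$. \qed

\subsection{Theorem \ref{th:block}}

\emph{The rule.} Take $t_1$ large. In this proof put $\omega_k=t_k^{-\beta}$, $v_k=t_k^{-3}$ and $c=1/(2B)$. Let $T_k=(1-\omega_k)Q_{t_k}+\omega_k\delta_G$, with mean density $h_k$. Set $\omega_0=1$, $T_0=\delta_G$ and $h_0\equiv1$. We define probability measures $\Lambda_n$ on $\M$ and set $P_n=\bar\Lambda_n$. Up to time $t_1$, $\Lambda_n=\delta_G$.

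Suppose all blocks before $k$ have succeeded, in the sense defined below. Then $\Lambda_{t_k}\ge T_{k-1}/2\ge v_k\delta_G$. Replace $v_k\delta_G$ by
\[
v_k\{cT_k+(1-c)\delta_{r_k}\},\qquad r_k=\frac{1-ch_k}{1-c}.
\]
The density $r_k$ takes values in $[1/2,4/3]$, so it lies in $\M$, and the mean is unchanged. Write the result as $sT_k+(1-s)O_k$ with $s=cv_k$, and let $o_k$ be the mean density of $O_k$. During the block, hold $T_k$ and $O_k$ fixed, and update $s$ by Bayes' theorem for the two hypotheses $h_k$ and $o_k$.

The block \emph{succeeds} if it ends with $1-s\le v_k$. Otherwise we use ordinary Bayesian updating from then on, with prior $\Lambda_{t_{k+1}}$. This rule is blockwise Bayesian.

\emph{Its posterior.} Under imputation $s$ is a martingale, so a block succeeds with probability at most $cv_k/(1-v_k)\le1/2$ given its start. Some block therefore fails almost surely. At that time $\Pi_n=\Lambda_n$, by Doob's theorem. Until then $\Lambda_n$ is a martingale apart from the replacements, and the $j$th replacement moves mass at most $v_j$. Optional stopping gives
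\[
\|\Pi_n-\Lambda_n\|\le\sum_{j\ge k}v_j=O(t_k^{-2})\qquad(n\ge t_k).
\]
If $k\ge2$ and all earlier blocks have succeeded, then $\|O_k-T_{k-1}\|=O(t_k^{-3})$. In block $k$, $\Pi_n$ is then within $\omega_{k-1}+O(t_k^{-2})\le2n^{-\beta}$ of a mixture of $Q_{t_k}$ and $Q_{t_{k-1}}$.

\emph{Success on real data.} Constants below do not depend on $f_0\in\M_0$, $k$ or $t_1$. Condition on a history $Y_{1:t_k}$ in which all earlier blocks succeeded and $\|q_{t_j}-f_0\|_2\le t_j^{-\gamma}$ for $1\le j\le k$. Put $e=1-f_0$ and $d_k=\omega_{k-1}-\omega_k$. Then $d_1\asymp1$, and $d_k\asymp\omega_k/\log t_k$ for $k\ge2$. In $L^2(G)$,
\[
h_k-f_0=\omega_ke+O(t_k^{-\gamma}),\qquad o_k-h_k=d_ke+O(t_k^{-\gamma}).
\]
For large $t_1$ the remainders are negligible relative to both $\omega_k$ and $d_k$. Using $\log x\ge1-1/x$ and $\int(o_k-h_k)\,dG=0$, we obtain
\[
\int f_0\log\frac{h_k}{o_k}\,dG\ge\int\frac{(h_k-f_0)(o_k-h_k)}{h_k}\,dG\ge C^{-1}\omega_kd_k .
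\]
Since all the densities lie in $[1/B,B]$, we also have $\int f_0\log^2(h_k/o_k)\,dG\le Cd_k^2$.

The block succeeds if its log-likelihood ratio exceeds $\log\{1/(cv_k^2)\}=O(\log t_k)$. The mean of that ratio is at least $C^{-1}(t_{k+1}-t_k)\omega_kd_k$, which is of order at least $t_k^{1-2\beta}/\log^2t_k$. By Chebyshev's inequality, the block fails with conditional probability at most
\[
\frac{C'}{(t_{k+1}-t_k)\,\omega_k^2}\le C't_k^{2\beta-1}\log t_k .
\]
Each interval $[x,2x]$ contains $O(\log x)$ of the $t_k$, so the sum of these bounds tends to $0$ as $t_1\to\infty$. Together with \eqref{eq:rate}, this shows that all blocks succeed with probability at least $1-\delta$ when $t_1$ is large enough. \qed

\subsection{Corollaries \ref{co:merge} and \ref{co:rate}}

For Corollary \ref{co:merge}(a), take $\ell_n=\log^4n$ and $w_n=1/\log n$ for large $n$. The hypothesis gives $\max_{n-\ell_n\le m\le n}\|Q_m-Q_n\|\to0$, and we apply \eqref{eq:track}.

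For the other statements use \eqref{eq:sched}. Let $m$ be either $m(n)$ or $m'(n)$. It is non-random and $m/n\to1$. In Corollary \ref{co:merge}(b), asymptotic linearity gives $\sqrt n(\hat\theta_m-\hat\theta_n)\to0$ in probability. The two normal approximations then merge in total variation, so $\|Q_m^\theta-Q_n^\theta\|\to0$ in probability. In Corollary \ref{co:rate}, take $Q_n=\delta_{\hat F_n}$ and note that $D(\hat F_m,F_0)=O_P(\varepsilon_n)$. Both conclusions follow from \eqref{eq:track}. \qed

\subsection{Theorem \ref{th:lower}}

Identify each distribution with its success probability, and write $p_i=P_i(\{1\})$. Let $W_n$ be the event that, for all $n\le i\le2n$, the rule tracks $Q$ at time $i$ and $|p_i-1/2|\le2w_n$. Recall that $p_i$ is the mean of $\Pi_i$. By the law of the iterated logarithm, eventual tracking implies, almost surely, that $W_n$ holds for all large $n$. By Fatou's lemma, it suffices to show that $F_0^\infty(W_n)\to0$.

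Let $\Theta_m$ be the set of possible atoms of $Q_m$. These sets are disjoint because $\alpha$ is irrational. Put $D=\lfloor\ell_{2n}\rfloor+1$, $J=\lfloor n/D\rfloor$, $n_j=n+jD$ and $U_j=\bigcup_{m>n_j}\Theta_m$. For $j<J$ and large $n$, tracking at $n_j$ implies $\Pi_{n_j}(U_j)\le w_n$, while tracking at $n_{j+1}$ implies $\Pi_{n_{j+1}}(U_j)\ge1/2$. By \eqref{eq:postmart} and Markov's inequality, applied $J$ times,
\[
\PP(W_n\mid y_{1:n})\le(2w_n)^J .
\]

By the Cauchy--Schwarz inequality, summing over the continuations $y_{n+1:2n}$ that lie in $W_n$,
\[
F_0^\infty(W_n\mid y_{1:n})^2\le\PP(W_n\mid y_{1:n})\sum\frac{4^{-n}}{\PP(y_{n+1:2n}\mid y_{1:n})}\le(2w_n)^J(1-16w_n^2)^{-n}.
\]
For the last inequality, sum out the coordinates from last to first. Each contributes at most $1/\{4p_i(1-p_i)\}\le(1-16w_n^2)^{-1}$. The logarithm of the final bound is
\[
n^{1-2\beta}\{16-40\cdot4^{-\beta}+o(1)\},
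\]
which tends to $-\infty$ because $4^\beta<2$. \qed

\subsection{Theorem \ref{th:rigid}}

\emph{A change of measure.} Let $\mathcal F_i=\sigma(Y_{1:i})$, and let $\tau$ be the first $i\ge n$ with $\chi^2(P_i,F_0)>K/n$. Choose $K$ so that $F_0^\infty(\tau\le2n)\le1/4$ for large $n$. Choose $h\in(0,1]$ with $e^{Kh}\le5/4$, and put $N=\lfloor(1+h)n\rfloor$.

Let $\widetilde\PP$ be the law under which $Y_{i+1}$ is drawn from $P_i$ when $n\le i<\min(\tau,N)$, and from $F_0$ otherwise. Its density with respect to $F_0^\infty$ has second moment at most $(1+K/n)^{hn}\le5/4$. So events of vanishing $F_0^\infty$-probability have vanishing $\widetilde\PP$-probability. Also $\|\widetilde\PP-F_0^\infty\|\le1/4$, which gives $\widetilde\PP(\tau>N)\ge1/2$.

Fix $u\in\mathbb R$, and let $\gamma$ be the characteristic function of $\Gamma$. Put
\[
\Phi_i=\int e^{\mathrm iu\sqrt n\{\theta(F)-\theta_0\}}\,\Pi_i(dF),\qquad z_i=\sqrt n(\hat\theta_i-\theta_0).
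\]
By \eqref{eq:postmart}, $\Phi_{\min(i,\tau)}$ is a $\widetilde\PP$-martingale on $n\le i\le N$. The hypothesis on $\Gamma_i$ gives
\begin{equation}\label{eq:cf}
\widetilde\EE\max_{n\le i\le N}\bigl|\Phi_i-\gamma(u\sqrt{n/i})\,e^{\mathrm iuz_i}\bigr|\to0 .
\end{equation}

\emph{The martingale identity on a grid.} Fix a large integer $J$. For $0\le j\le J$ put $c_j=1+jh/J$, $n_j=\lfloor c_jn\rfloor$ and $\gamma_j=\gamma(u/\sqrt{c_j})$. The time $\tau$ falls in at most one grid interval. The martingale property therefore gives
\begin{equation}\label{eq:grid}
\sum_{j<J}\widetilde\EE\Bigl[1_{\{\tau>n_j\}}\bigl|\Phi_{n_j}-\widetilde\EE(\Phi_{n_{j+1}}\mid\mathcal F_{n_j})\bigr|\Bigr]
\le\widetilde\EE\max_{j<J}\ \max_{n_j\le i\le n_{j+1}}|\Phi_i-\Phi_{n_{j+1}}| .
\end{equation}
Let $\delta_J$ be the limit superior of the right side as $n\to\infty$. By \eqref{eq:cf}, the continuity of $\gamma$, Donsker's theorem and the second moment bound on the density, $\delta_J\to0$ as $J\to\infty$.

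\emph{One grid interval.} The variable $z_{n_{j+1}}$ is the sum of an $\mathcal F_{n_j}$-measurable term and
\[
D_j=\frac{\sqrt n}{n_{j+1}}\sum_{n_j<i\le n_{j+1}}\varphi(Y_i).
\]
Under $F_0^\infty$, $D_j$ is asymptotically normal with mean zero and variance
\[
\sigma^2(c_{j+1}-c_j)/c_{j+1}^2=\sigma^2(c_j^{-1}-c_{j+1}^{-1})+O(J^{-2}).
\]
For any random variable $D$ with an independent copy $D'$, we have $1-|Ee^{\mathrm iuD}|^2=E\{1-\cos u(D-D')\}$. We apply this to $D_j$ under $\widetilde\PP(\cdot\mid\mathcal F_{n_j})$, and compare with $F_0^\infty$.

The conditional density of the observations in the interval has second moment $1+O(J^{-1})$. So the density of two independent copies is within $O(J^{-1/2})$ of $1$ in $L^2$. Under $F_0^\infty$, the bounded variable $1-\cos u(D_j-D_j')$ has $L^2$ norm $O(J^{-1})+o(1)$, where $o(1)$ refers to $n\to\infty$. By the Cauchy--Schwarz inequality, uniformly over histories,
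\[
\bigl|\widetilde\EE(e^{\mathrm iuD_j}\mid\mathcal F_{n_j})\bigr|=e_j+O(J^{-3/2})+o(1),\qquad e_j=\exp\{-\tfrac12\sigma^2u^2(c_j^{-1}-c_{j+1}^{-1})\}.
\]

\emph{Conclusion.} Bound each difference on the left of \eqref{eq:grid} below by the difference of the moduli. Then use \eqref{eq:cf} and $\widetilde\PP(\tau>n_j)\ge1/2$, and let $n\to\infty$. This gives
\[
\tfrac12\sum_{j<J}\bigl||\gamma_j|-e_j|\gamma_{j+1}|\bigr|\le\delta_J+O(J^{-1/2}).
\]
Let $H(u)=|\gamma(u)|e^{\sigma^2u^2/2}$. Multiplying the $j$th term by the bounded factor $e^{\sigma^2u^2/(2c_j)}$ turns it into $|H(u/\sqrt{c_j})-H(u/\sqrt{c_{j+1}})|$. Summing and letting $J\to\infty$ yields $H(u)=H(u/\sqrt{1+h})$ for every $u$. By iteration and continuity, $H(u)=H(0)=1$.

Thus $|\gamma(u)|^2=e^{-\sigma^2u^2}$, so the difference of two independent draws from $\Gamma$ has law $\mathcal N(0,2\sigma^2)$. By the theorem of \citet{Cramer}, independent random variables with a normal sum are themselves normal. Hence $\Gamma$ is normal with variance $\sigma^2$. \qed

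\end{document}
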